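# Tight Margin Bounds for Multiple Instance Learning with Manifold Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

When a label is attached to a whole image or recording, the instances behind it form a continuum. Babenko, Verma, Dollár and Belongie modeled such bags as manifolds and bounded the generalization error of Lipschitz classifiers in terms of the bags' geometry. We determine the optimal form of that bound. If the instance class has fat-shattering dimension $d$ and each bag is covered by $K$ balls at the scale of the margin, then the generalization gap on $m$ bags is $O(\sqrt{d\ln(eK)/m})$, and every bag shape attains this rate. At a small error level $p$ the two kinds of mistakes behave differently. The logarithms of $K$ and $1/p$ *add* for false positives and *multiply* for false negatives. We show that the sum is optimal for all $p$, and that the product is optimal for $p\ge 1/K$. We also find the optimal rate when the geometry of the bags is random and unbounded, and give a guarantee for any number of queried instances per bag.

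## 1. Introduction

Labels are often available for collections of examples and not for the examples themselves. In Multiple Instance Learning (MIL), due to Dietterich et al. (1997), such a collection is called a *bag*, and a single positive instance makes it positive. A real-valued instance classifier therefore scores a bag by its maximum over the bag.

For bags of $r$ instances, the theory asks how the sample complexity grows with $r$. Blum & Kalai (1998) treated independent instances. Sabato & Tishby (2012) allowed arbitrary dependence, and showed that passing from instances to bags costs a logarithmic factor in the VC-dimension and a squared logarithmic factor in the fat-shattering dimension.

A window that slides over an image produces infinitely many instances, so these results do not apply to it. Babenko et al. (2011) took the bags to be $n$-dimensional manifolds of volume at most $V$ and condition number at most $1/\tau$. Their main theorem concerns a $\lambda$-Lipschitz class $\mathcal H$. It bounds the excess of the error over the empirical error at margin $\gamma$ by

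$$O\left(\sqrt{\frac{n^2\,\mathrm{FAT}_{\gamma/16}(\mathcal H)}{m}\log^2\frac{Vm}{\gamma^2\tau_*^n}+\frac1m\ln\frac1\delta}\right),\qquad \tau_*=\min\Big\{\frac\tau2,\frac\gamma8,\frac\gamma{8\lambda}\Big\}.\tag{1}$$

Their proof replaces each bag by a cover of some size $K$, and we keep that idea.

Other tools improve (1) in part. Alon et al. (2026) and Zou (2026) removed the logarithms of $m$ from bounds that use a dimension at a single scale. Applied to the covers, their results give a complexity of order $d\log^2K$. The entropy bound of Rudelson & Vershynin (2006) lowers the exponent to $1+\eta$, but measures the dimension at a scale proportional to $\eta\gamma$. Aiyer et al. (2026) obtain single-logarithm entropy asymptotically, for a fixed class. To our knowledge, none of these results gives the joint dependence on dimension and geometry, or shows how geometry interacts with the error level.

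In this work we prove that the complexity is $d\ln(eK)$, with $d$ measured at the larger scale $\gamma/3$. This is a special case of a bound that adapts to the error level and treats false positives and false negatives separately. Lower bounds for every bag shape show that the difference between the two is real. We then drop the assumption of uniformly bounded geometry, and finally consider bags that can only be sampled. Our results are theoretical and we report no experiments.

## 2. Problem Formulation and Analysis

Instances are points of $\mathbb R^N$, and a bag is any nonempty compact subset of $\mathbb R^N$. An *$r$-cover* of a bag $b$ is a subset of $b$ that comes within distance $r$ of every point of $b$. The smallest size of an $r$-cover is $\mathcal N(b,r)$. We write $B(x,r)$ for a closed Euclidean ball, and $C,c$ for positive absolute constants. The usual measurability conventions apply.

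### 2.1. Differential Geometry Basics

For a smooth compact manifold $M$, possibly with boundary, we write $\mathrm{COND}(M)\le1/\tau$ if every point at distance less than $\tau$ from $M$ has a unique nearest point on $M$ (Federer, 1959; Niyogi et al., 2008).

**Definition 1** *A bag space belongs to class $(V,n,\tau,\kappa)$ if each of its bags $b$ is a smooth compact $n$-dimensional manifold with $\mathrm{VOL}(b)\le V$, $\mathrm{COND}(b)\le1/\tau$ and $\mathrm{COND}(\partial b)\le1/\kappa$. The last condition is void if $\partial b$ is empty.*

Geometry enters our bounds through the next estimate, where $\omega_n\ge(2/\sqrt n)^n$ is the volume of the unit ball of $\mathbb R^n$.

**Lemma 2** *For such a bag $b$, any $x\in b$ and any $0<r\le\min\{\tau,\kappa\}$,*

$$\mathrm{VOL}\big(b\cap B(x,r/2)\big)\ge\omega_n(r/12)^n\qquad\text{and}\qquad\mathcal N(b,r)\le (V/\omega_n)(12/r)^n .$$

Babenko et al. impose a boundary condition only in their result on queried instances. We show in Section 2.2.2 that (1) needs one as well. All proofs are in the Appendix.

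### 2.2. Learning with Manifold Bags

Let $\mathcal H$ be a class of $\lambda$-Lipschitz functions $h:\mathbb R^N\to[0,1]$, and put $\bar h(b)=\max_{x\in b}h(x)$. The *margin* of $h$ on a labeled bag $(b,y)$ is $\bar h(b)-\frac12$ if $y=1$, and $\frac12-\bar h(b)$ if $y=0$. The sample consists of $m$ independent draws from an arbitrary distribution on labeled bags. For $y\in\{0,1\}$ define

$$\mathrm{err}^y(h)=\Pr[\text{label}=y,\ \text{margin}\le0],\qquad \widehat{\mathrm{err}}^y_\gamma(h)=\tfrac1m\#\{i: y_i=y,\ \text{margin on }(b_i,y_i)<\gamma\}.$$

Thus $\mathrm{err}^0$ is the probability of a false positive and $\mathrm{err}^1$ is that of a false negative. Summing over $y$ gives $\mathrm{err}(h)$ and $\widehat{\mathrm{err}}_\gamma(h)$.

The fat-shattering dimension $\mathrm{FAT}_\alpha(\mathcal H)$ is the largest number of points $x_i$ that admit thresholds $t_i$ for which every pattern of inequalities $h(x_i)\ge t_i+\alpha$ or $h(x_i)\le t_i-\alpha$ is realized in $\mathcal H$. Throughout, $d\geq1$ is an integer and

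$$0<\gamma\le\tfrac12,\qquad \epsilon=\frac{\gamma}{3\lambda},\qquad \mathrm{FAT}_{\gamma/3}(\mathcal H)\le d .$$

#### 2.2.1. Learning with a Margin

Each kind of mistake has its own logarithmic factor:

$$L_0(K,p)=\ln K+\ln(e/p),\qquad L_1(K,p)=\ln(eK)\cdot\ln(e/p).$$

Our main result is the following.

**Theorem 3** *Suppose that $\mathcal N(b,\epsilon)\le K$ for every bag. For any $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$, every $h\in\mathcal H$ and $y\in\{0,1\}$ with $p=\mathrm{err}^y(h)>0$ satisfy*

$$\mathrm{err}^y(h)\le\widehat{\mathrm{err}}^y_\gamma(h)+C\sqrt{\frac{p\,\big(d\,L_y(K,p)+\ln(1/\delta)\big)}{m}}.\tag{2}$$

*On the same event, every $h\in\mathcal H$ satisfies*

$$\mathrm{err}(h)\le\widehat{\mathrm{err}}_\gamma(h)+2C\sqrt{\frac{d\ln(eK)+\ln(1/\delta)}{m}}.\tag{3}$$

*For a bag space of class $(V,n,\tau,\kappa)$ one may take $K=(V/\omega_n)(12/\tau_0)^n$, where $\tau_0=\min\{\tau,\kappa,\epsilon\}$.*

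Compared with (1), the bound (3) has no leading factor $n^2$ and no logarithm of $m$. The geometric logarithm appears only to the first power, and the dimension is taken at scale $\gamma/3$ in place of $\gamma/16$. The same proof works at any scale $\alpha<\gamma/2$, with $\epsilon=(\gamma-2\alpha)/\lambda$.

The bound (2) also gives fast rates. Fix $\delta$, let $m\ge d$, and suppose that $h$ has margin at least $\gamma$ on the whole sample. Then

$$\mathrm{err}^0(h)=O\Big(\frac dm\Big[\ln K+\ln\frac{em}d\Big]\Big),\qquad \mathrm{err}^1(h)=O\Big(\frac dm\,\ln(eK)\,\ln\frac{em}d\Big).$$

To see where the asymmetry comes from, group the bags into blocks of about $1/p$, so that a block contains a mistake with constant probability. A block of negative bags contains a mistake when *some* instance of *some* bag scores high. It behaves like one bag of size $K/p$. A block of positive bags contains a mistake when *all* instances of *some* bag score low. These two quantifiers cannot be merged, and each costs a logarithm. An analysis that used only the dimension of the bag class would pay the product in both cases.

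#### 2.2.2. The Bounds Are Attained by Every Bag Shape

**Theorem 4** *Let $M\subset\mathbb R^N$ be nonempty and compact, let $K=\mathcal N(M,9\epsilon)$, and let $0<p\le\frac12$. Consider either of the following cases:*

*(a) $y\in\{0,1\}$ and $L=L_0(K,p)$;*

*(b) $y=1$ and $L=L_1(K,\max\{p,1/K\})$.*

*There are a distribution on translates of $M$, labeled by the MIL rule, and a $\lambda$-Lipschitz class $\mathcal H$ with $\mathrm{FAT}_{\gamma/3}(\mathcal H)\le d$, such that $\mathrm{err}^y(h)=p$ for all $h\in\mathcal H$ and, for every $m$,*

$$\mathbb E\max_{h\in\mathcal H}\big[\mathrm{err}^y(h)-\widehat{\mathrm{err}}^y_\gamma(h)\big]\ge c\min\Big\{p,\sqrt{\frac{p\,d\,L}m}\Big\}.$$

*All bags have label $y$. In case (a), $\mathrm{FAT}_\alpha(\mathcal H)\le d$ for every $\alpha>0$.*

Hence, up to absolute constants in the rate and in the covering radius, (3) is optimal in all parameters $d,K,m$. The bound (2) is optimal for false positives at every level, and for false negatives when $p\ge1/K$. At $p=1/K$, for example, bringing the gap below a small multiple of $p$ takes order $dK\ln K$ bags for false positives and order $dK\ln^2K$ bags for false negatives.

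For a concrete family, take flat $n$-dimensional discs of radius $R\ge6\gamma/\lambda$. Since $(R/r)^n\le\mathcal N(b,r)\le(3R/r)^n$ for $r\le R$, the worst-case expected gap is

$$\Theta\Big(\min\Big\{1,\sqrt{d\,n\ln(\lambda R/\gamma)/m}\Big\}\Big).$$

Theorem 4 also shows that the boundary must be controlled. The flat rectangle $[0,\ell]\times[0,V/\ell]$ has volume $V$ and condition number $0$, but its covering number is at least $\ell/(18\epsilon)$ at radius $9\epsilon$. Take case (a) with $d=1$ and $p=\frac12$. For any $m$, a large enough $\ell$ makes the expected gap at least an absolute constant. So (1), and the covering estimate behind it, require an assumption such as the one in Definition 1.

#### 2.2.3. Bags with Unbounded Geometry

A uniform bound $K$ charges every bag for the largest one, and it may not exist at all. We therefore sort the bags into *shells* by their complexity, and set

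$$\pi_j(r)=\Pr\big[2^j\le\ln(e\,\mathcal N(b,r))<2^{j+1}\big],\qquad \Psi_m(r)=\sum_{j\ge0}\min\Big\{\pi_j(r),\sqrt{\frac{2^j\pi_j(r)\,d}m}\Big\}.$$

**Theorem 5** *(a) For any distribution on labeled bags, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\mathrm{err}(h)\le\widehat{\mathrm{err}}_\gamma(h)+C\,\Psi_m(\epsilon)+\sqrt{\ln(1/\delta)/(2m)}.$$

*(b) Given any countably supported distribution of bags, one can translate the bags at random, label them by the MIL rule, and choose a $\lambda$-Lipschitz class with $\mathrm{FAT}_\alpha\le d$ for all $\alpha>0$, so that for every $m$,*

$$\mathbb E\sup_h\big[\mathrm{err}(h)-\widehat{\mathrm{err}}_\gamma(h)\big]\ge c\,\Psi_m(9\epsilon).$$

By dominated convergence $\Psi_m\to0$, so the gap vanishes with no assumption on volume, curvature or dimension. Moreover, $\Psi_m=O(m^{-1/2})$ exactly when $\sum_j\sqrt{2^j\pi_j}<\infty$. A finite mean of $\ln\mathcal N$ is not sufficient for this, as $\pi_j\propto2^{-j}(j+1)^{-2}$ shows.

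### 2.3. Learning from Queried Instances

Suppose now that the learner sees only $\rho$ independent points from each bag $b$, drawn from a probability measure $\mu_b$ on $b$. Let $\widehat{\mathrm{err}}_{\gamma,\rho}(h)$ be the empirical margin error computed from these points. The error $\mathrm{err}(h)$ still refers to whole bags.

**Theorem 6** *Suppose that $\mu_b(B(x,\epsilon/4))\ge\beta>0$ for all bags $b$ and all $x\in b$. For any $m,\rho\ge1$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$(1-e^{-\beta\rho})\,\mathrm{err}(h)\le\widehat{\mathrm{err}}_{\gamma,\rho}(h)+C\sqrt{\frac{d\ln\big(e\min\{\rho,1/\beta\}\big)+\ln(1/\delta)}m}.$$

*For uniform queries from a bag space of class $(V,n,\tau,\kappa)$ one may take $\beta=\omega_n(\tau_0/24)^n/V$.*

The corresponding result of Babenko et al. requires $\rho$ to exceed a threshold that grows with $m$. Here $\rho\ge\beta^{-1}\ln(1/\eta)$ queries lose only a factor $1-\eta$, whatever the sample size.

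## 3. Conclusion

We have found the worst-case margin bound for manifold bags up to constants, both for a fixed bag shape and for a distribution of shapes. At small error levels, large bags make false negatives harder to control than false positives. Two questions about false negatives remain open. When $p$ is smaller than every fixed power of $1/K$, our upper bound has the factor $\ln K\ln(1/p)$, while our lower bound has $\ln^2K+\ln(1/p)$. We also do not know whether the product can be replaced by the sum when the dimension is bounded at a finer scale than $\gamma/3$. Neither question affects the optimality of (3).

## A. Appendix: Proofs

### A.1. Proof of Lemma 2

We use two standard facts.

**Fact 7 [condition number – Theorem 4.8 of (Federer, 1959); Proposition 6.1 of (Niyogi et al., 2008)]** *Let $\mathrm{COND}(M)\le1/\tau$. If $\mathbf v$ is a unit normal at an interior point $x$, then $\mathrm{dist}(x+t\mathbf v,M)=t$ for $0\le t<\tau$. The second fundamental form of $M$ has norm at most $1/\tau$.*

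**Fact 8 [monotonicity formula – Section 17 of (Simon, 1983)]** *Let $M$ be a compact $n$-dimensional submanifold of $\mathbb R^N$ whose mean curvature vector (the trace of the second fundamental form) has norm at most $\Lambda$. If $x\in M$ and $\mathrm{dist}(x,\partial M)\ge t$, then $\mathrm{VOL}(M\cap B(x,t))\ge e^{-\Lambda t}\omega_nt^n$.*

Put $s=r/5$. We first find $x'\in b$ with $\|x'-x\|\le2s$ and $\mathrm{dist}(x',\partial b)\ge s/2$. If $\mathrm{dist}(x,\partial b)\ge s$, take $x'=x$.

Otherwise choose $x_0\in\partial b$ within distance $s$ of $x$. Let $\mathbf v$ be the inward unit vector at $x_0$ that is tangent to $b$ and normal to $\partial b$, and let $\varphi$ be the geodesic of $b$ leaving $x_0$ with velocity $\mathbf v$. Apply Fact 7 to $b$ and to $\partial b$. As long as $\varphi(t)$ is defined and $t\le s$,

$$\|\varphi(t)-x_0-t\mathbf v\|\le\frac{t^2}{2\tau}\le\frac t2,\qquad\mathrm{dist}(x_0+t\mathbf v,\partial b)=t .$$

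Hence $\mathrm{dist}(\varphi(t),\partial b)\ge t/2$. The geodesic therefore does not return to the boundary and extends to time $s$. Take $x'=\varphi(s)$.

Now $B(x',r/10)\subset B(x,r/2)$. By Fact 8 with $\Lambda=n/\tau$, the smaller ball meets $b$ in volume at least $e^{-n/10}\omega_n(r/10)^n\ge\omega_n(r/12)^n$. Finally, points of $b$ at pairwise distances greater than $r$ have disjoint balls of radius $r/2$, and a maximal set of such points is an $r$-cover. ∎

### A.2. Proof of Theorem 3

We work with partial classes (Long, 2001; Alon et al., 2021). A *partial class* on $X$ is a nonempty set $F\subset\{0,1,\star\}^X$. It shatters a set if it realizes every $\{0,1\}$-valued pattern on that set, and $\mathrm{VC}(F)$ is the largest size of a shattered set. For a nonempty finite $A\subset X$ put

$$f^\vee(A)=\begin{cases}1&\text{if }f(x)=1\text{ for some }x\in A,\\0&\text{if }f(x)=0\text{ for all }x\in A,\\\star&\text{otherwise.}\end{cases}$$

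Let $F^{\vee K}$ be the class of the functions $f^\vee$ on sets of size at most $K$. The negation $\neg$ exchanges $0$ and $1$ and fixes $\star$.

For classes without stars, the next lemma is due to Sabato & Tishby (2012). Their pattern count fails for partial classes, because $f^\vee(A)=1$ allows stars inside $A$. The lemma is also related to the comparison of multiclass dimensions by Ben-David et al. (1995) and to the splitting lemma for independence sets of Kerr & Li (2007).

**Lemma 9** *If $\mathrm{VC}(F)\le d$ for an integer $d\ge1$, then $\mathrm{VC}(F^{\vee K})\le408\,d\ln(eK)$.*

*Proof.* Put $t=50d$. Suppose that $A_1,\dots,A_k$ are shattered, where $k\ge8(t\ln(K+1)+\ln2)$. It suffices to reach a contradiction.

For each $S\subset[k]$ fix $f_S\in F$ with $f_S^\vee(A_i)=\mathbf 1\{i\in S\}$. For $i\in S$ fix a witness $w_S(i)\in A_i$ at which $f_S$ equals $1$. For $i\notin S$ put $w_S(i)=\bot$.

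Draw $S\subset[k]$ and $i_1,\dots,i_t\in[k]$ uniformly and independently. Call $R\subset[t]$ *good* if there is an $S'\subset[k]$ with

$$w_{S'}(i_j)=w_S(i_j)\ \text{ for }j\notin R,\qquad i_j\in S\setminus S'\ \text{ for }j\in R .$$

We estimate the number of good sets in two ways.

Let $J=\{j:i_j\in S\}$, and let $x_j=w_S(i_j)$ for $j\in J$. If $R$ is good, then $R\subset J$, and $f_{S'}(x_j)$ equals $0$ for $j\in R$ and $1$ for $j\in J\setminus R$. Distinct good sets thus give distinct star-free restrictions of $F$ to $\{x_j:j\in J\}$. These restrictions form an ordinary binary class of VC-dimension at most $d$ on at most $t$ points. By the lemma of Sauer (1972), there are at most $(et/d)^d<136^d$ good sets.

Next fix $R$ and condition on $(i_j)_{j\notin R}$. The map $S\mapsto(w_S(i_j))_{j\notin R}$ divides the subsets of $[k]$ into at most $(K+1)^t$ cells. Call $S$ *rigid* if $|S\setminus S'|<k/8$ for every $S'$ in its cell. Two rigid sets in one cell are at Hamming distance less than $k/4$. By Hoeffding's inequality, a cell therefore contains at most $2^ke^{-k/8}$ rigid sets. Thus

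$$\Pr[S\text{ is rigid}]\le(K+1)^te^{-k/8}\le\tfrac12 .$$

If $S$ is not rigid, choose $S'$ in its cell with $|S\setminus S'|\ge k/8$. The indices $(i_j)_{j\in R}$ are still independent and uniform, so they all fall in $S\setminus S'$ with probability at least $8^{-|R|}$. In that event $R$ is good. The expected number of good sets is therefore at least

$$\tfrac12\sum_{R\subset[t]}8^{-|R|}=\tfrac12(9/8)^{50d}\ge\tfrac12\,360^d>136^d,$$

which is a contradiction. ∎

**Fact 10 [Rademacher bound for partial classes – Section 2 of (Zou, 2026), building on (Alon et al., 2026)]** *There is an absolute constant $C_0$ such that, if $F\subset\{0,1,\star\}^k$ has $\mathrm{VC}(F)\le D$ and $s_1,\dots,s_k$ are independent fair bits, then*

$$\mathbb E\max_{f\in F}\sum_{i=1}^k\big(2\cdot\mathbf 1\{f_i=s_i\}-1\big)\le C_0\sqrt{Dk}.$$

**Lemma 11** *Let $z,z_1,\dots,z_k$ be i.i.d. Let $F$ be a partial class with $\mathrm{VC}(F)\le D$, all of whose members equal $0$ outside a fixed set of probability $\pi$. Put*

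$$\Delta=\sup_{f\in F}\Big[\Pr[f(z)=1]-\tfrac1k\#\{i:f(z_i)\ne0\}\Big].$$

*Then $\mathbb E\Delta\le\min\{\pi,C_0\sqrt{\pi D/k}\}$, and $\mathbb Ee^{t(\Delta-\mathbb E\Delta)}\le e^{t^2/(8k)}$ for all $t>0$.*

*Proof.* Clearly $\Delta\le\pi$. With an independent copy $(z_i')$ of the sample,

$$k\,\mathbb E\Delta\le\mathbb E\sup_f\sum_i\big(\mathbf 1\{f(z_i')=1\}+\mathbf 1\{f(z_i)=0\}-1\big).$$

Exchange $z_i$ and $z_i'$ whenever an independent fair bit $s_i$ is $0$. This preserves the distribution and turns the $i$-th summand into

$$\big(\mathbf 1\{f(z_i')=s_i\}-\tfrac12\big)+\big(\mathbf 1\{f(z_i)=1-s_i\}-\tfrac12\big).$$

Splitting the supremum gives $k\,\mathbb E\Delta\le\mathbb E\sup_f\sum_i(2\cdot\mathbf 1\{f(z_i)=s_i\}-1)$.

Terms with $z_i$ outside the fixed set do not depend on $f$ and have mean zero. Given the sample, Fact 10 bounds the contribution of the remaining $k'$ terms by $C_0\sqrt{Dk'}$, and $\mathbb E\sqrt{k'}\le\sqrt{\pi k}$. The last claim is the bounded differences inequality (McDiarmid, 1989), since one $z_i$ changes $\Delta$ by at most $1/k$. ∎

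**Reduction to partial classes.** Let $\theta_0=\frac12-\gamma$ and $\theta_1=\frac12$. Define $g_h^y(x)$ to be $0$ if $h(x)\le\theta_y$, to be $1$ if $h(x)\ge\theta_y+2\gamma/3$, and to be $\star$ otherwise. For each $y$, the class $\{g_h^y:h\in\mathcal H\}$ has VC-dimension at most $\mathrm{FAT}_{\gamma/3}(\mathcal H)\le d$.

On labeled sets of at most $K$ instances, define $F^y=\{f_h^y:h\in\mathcal H\}$ by

$$f_h^0(A,0)=(g_h^0)^\vee(A),\qquad f_h^1(A,1)=\neg(g_h^1)^\vee(A),\qquad f_h^y(A,1-y)=0 .$$

If $A$ is an $\epsilon$-cover of $b$, then $\bar h(b)-\gamma/3\le\max_Ah\le\bar h(b)$. For either label $y$ this gives

$$\text{margin on }(b,y)\le0\ \Rightarrow\ f_h^y(A,y)=1,\qquad \text{margin on }(b,y)\ge\gamma\ \Rightarrow\ f_h^y(A,y)=0.\tag{4}$$

Replace every bag by a smallest $\epsilon$-cover, chosen by a fixed rule, and call the resulting labeled sample $z_1,\dots,z_m$.

Lemma 9 gives $\mathrm{VC}(F^y)\le408\,d\ln(eK)$. We claim that for every integer $q\ge1$,

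$$\mathrm{VC}\big((F^y)^{\vee q}\big)\le408^2\,d\,L_y(K,1/q).\tag{5}$$

For $y=1$, apply Lemma 9 a second time. For $y=0$, a block with no negative member has the value $0$ under every hypothesis, so it belongs to no shattered family. On any other block, $(f_h^0)^\vee$ equals $(g_h^0)^\vee$ of the union of the negative members. This union has at most $qK$ points, so one application of Lemma 9 suffices.

**Averaging over blocks.** We use the permutation averaging of Hoeffding (1963). Fix $y$ and $q\le m$, and put $k=\lfloor m/q\rfloor\ge m/(2q)$. For $f\in F^y$ let $p_f=\Pr[f(z)=1]$ and $s_f=\#\{i:f(z_i)\ne0\}$.

For a permutation $\sigma$ of $[m]$, cut the first $kq$ terms of the permuted sample into $k$ blocks of length $q$. The blocks are i.i.d., and $f^\vee$ equals $1$ on a block with probability $1-(1-p_f)^q$. The variable of Lemma 11 for the class $(F^y)^{\vee q}$ is therefore

$$\Delta_\sigma=\sup_{f\in F^y}\Big[\tfrac1k\#\{\text{blocks on which }f^\vee=0\}-(1-p_f)^q\Big].$$

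Averaging the bracket over $\sigma$ shows that

$$U_q:=\sup_{f\in F^y}\left[\binom{m-s_f}q\Big/\binom mq-(1-p_f)^q\right]\le\frac1{m!}\sum_\sigma\Delta_\sigma .$$

All the $\Delta_\sigma$ have the same distribution. By convexity and Lemma 11, $\mathbb Ee^{tU_q}\le\exp(t\,\mathbb E\Delta_\sigma+t^2/(8k))$ for $t>0$. By Markov's inequality, with probability at least $1-\delta/(4q)$,

$$U_q\le\mathbb E\Delta_\sigma+\sqrt{\frac{\ln(4q/\delta)}{2k}}\le C_1\sqrt{\frac{q\,\big(d\,L_y(K,1/q)+\ln(1/\delta)\big)}m}.\tag{6}$$

Here $C_1$ is absolute, and we used Lemma 11 with $\pi=1$, the bound (5), and $L_y(K,1/q)\ge\ln(eq)$. With probability at least $1-\delta$, (6) holds for both labels and all $q\in\{1,2,4,\dots\}$ with $q\le m$. Assume this event.

**Choosing the block size.** Fix $h$ and $y$, and write $p=\mathrm{err}^y(h)$, $\hat p=\widehat{\mathrm{err}}^y_\gamma(h)$ and $f=f_h^y$. By (4), $p_f\ge p$ and $s_f\le m\hat p$. We may assume that $\hat p<p$. We may also assume that $p>4/m$, since otherwise $p\le2\sqrt{p/m}$.

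Let $q$ be the power of two in $(1/(2p),1/p]$, so that $q<m/4$. Put $a=m\hat p/(m-q)$. Then

$$a-\hat p=\frac{\hat pq}{m-q}\le\frac2m\le\sqrt{p/m}.$$

If $a\ge p$, this proves (2). If $a<p$, then

$$\binom{m-s_f}q\Big/\binom mq=\prod_{i=0}^{q-1}\Big(1-\frac{s_f}{m-i}\Big)\ge(1-a)^q.$$

Since $p\le1/q$, it follows that

$$U_q\ge(1-a)^q-(1-p)^q\ge q(p-a)(1-p)^{q-1}\ge q(p-a)/e .$$

Combine this with (6), using $1/q<2p$ and $L_y(K,1/q)\le L_y(K,p)$. We obtain

$$p-\hat p\le\sqrt{\frac pm}+eC_1\sqrt{\frac{2p\,\big(d\,L_y(K,p)+\ln(1/\delta)\big)}m},$$

which proves (2).

Since $L_0\le L_1$ and $p\ln(e/p)\le1$, we have $pL_y(K,p)\le\ln(eK)$. Summing (2) over $y$ gives (3). The value of $K$ for manifolds comes from Lemma 2 with $r=\tau_0$. ∎

### A.3. Proof of Theorem 4

We first show how to place a partial class on bags of any prescribed shape.

**Lemma 12** *Let $(M_i)$ be countably many bags, and let $(X_i)$ be disjoint sets with $1\le|X_i|\le\mathcal N(M_i,9\epsilon)$. Let $G$ be a partial class on $\bigcup_iX_i$ with $\mathrm{VC}(G)\le d$ and with $g^\vee(X_i)\ne\star$ for all $g$ and $i$. Fix $y\in\{0,1\}$.*

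*There are translates $b_i$ of $M_i$ and $\lambda$-Lipschitz functions $h_g:\mathbb R^N\to[0,1]$ such that the margin of $h_g$ on $(b_i,y)$ is $\gamma$ if $g^\vee(X_i)=y$, and $-\gamma/4$ otherwise. The class $\{h_g:g\in G\}$ has $\mathrm{FAT}_{\gamma/3}\le d$. If $G$ has no stars, then $\mathrm{FAT}_\alpha\le d$ for all $\alpha>0$.*

*Proof.* Choose translates at mutual distances greater than $9\epsilon$. A maximal subset of $b_i$ with pairwise distances greater than $9\epsilon$ is a $9\epsilon$-cover, so we may identify $X_i$ with part of such a subset. The functions $\phi_x(\xi)=(1-\|\xi-x\|/(4\epsilon))_+$, for $x\in\bigcup_iX_i$, have disjoint supports, and each support meets only one bag. Read $\star$ as $\frac12$ and set

$$h_g=\ell_y+\frac{5\gamma}4\max_xg(x)\phi_x,\qquad\ell_0=\frac12-\gamma,\quad\ell_1=\frac12-\frac\gamma4 .$$

This function takes values in $[0,1]$ and has Lipschitz constant at most $5\gamma/(16\epsilon)<\lambda$. Also $\bar h_g(b_i)=\ell_y+\frac{5\gamma}4g^\vee(X_i)$, which gives the stated margins.

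Each point $\xi$ of a $\gamma/3$-shattered set has $\phi_x(\xi)>0$ for exactly one $x$. A hypothesis that is high at $\xi$ and one that is low at $\xi$ differ there by at least $2\gamma/3>5\gamma/8$. The first must therefore have $g(x)=1$ and the second $g(x)=0$. Hence the centers $x$ are distinct and are shattered by $G$. If there are no stars, any positive difference forces the same conclusion. ∎

The next lemma quantifies how far the rarest of several equally likely outcomes falls below its mean.

**Lemma 13** *Let $T_1,\dots,T_q$ count $q\ge2$ disjoint events, each of probability $w>0$, in $m$ independent trials, and let $\nu=mw$. Then $\nu-\mathbb E\min_vT_v\ge c\min\{\nu,\sqrt{\nu\ln q}\}$.*

*Proof.* Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), so $\Pr[\min_vT_v>t]\le\prod_v\Pr[T_v>t]$. It therefore suffices to treat independent binomials. Note that $w\le\frac12$.

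Suppose first that $\nu\ge12$ and $\ln q\ge27$. The reverse Chernoff bound of Klein & Young (2015) states that $\Pr[T_v\le(1-\eta)\nu]\ge e^{-9\eta^2\nu}$ whenever $w,\eta\in(0,\frac12]$ and $\eta^2\nu\ge3$. Choose $\eta$ with $\eta^2\nu=\min\{\nu/4,(\ln q)/9\}$, so that this probability is at least $1/q$. By Jensen's inequality in $T_1$,

$$\nu-\mathbb E\min_vT_v=\mathbb E\big(T_1-\min_{v\ge2}T_v\big)_+\ge\mathbb E\big(\nu-\min_{v\ge2}T_v\big)_+\ge\eta\nu\big(1-(1-1/q)^{q-1}\big)\ge\frac{\eta\nu}2 .$$

Since $\eta\nu=\min\{\nu/2,\sqrt{\nu\ln q}/3\}$, the claim follows.

In the remaining case, $\min\{\nu,\sqrt{\nu\ln q}\}\le6\min\{\nu,\sqrt\nu\}$. The variable $Y=T_1-T_2$ is a sum of independent symmetric $\{-1,0,1\}$-valued terms. Its variance $s^2$ is at least $\nu$, and $\mathbb EY^4\le s^2+3s^4$. By Hölder's inequality,

$$\nu-\mathbb E\min_vT_v\ge\tfrac12\mathbb E|Y|\ge\frac{s^3}{2\sqrt{s^2+3s^4}}\ge\tfrac14\min\{\nu,\sqrt\nu\}.\qquad∎$$

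**Grids.** A *$(u,q)$-grid for the label $y$* consists of disjoint nonempty sets $X_{j,v}$ of size at most $K$, for $j\in[u]$ and $v\in[q]$, together with a partial class $\{g_z:z\in[q]^u\}$ of VC-dimension at most one, such that

$$g_z^\vee(X_{j,v})=\begin{cases}1-y&\text{if }z_j=v,\\y&\text{otherwise.}\end{cases}$$

Suppose that such a grid exists with $2\le q\le1/p$. Take $d$ disjoint copies, and let the concept be chosen independently in each copy. The resulting class has $du$ rows and VC-dimension at most $d$. Add a one-point set on which every concept equals $y$, and apply Lemma 12 with every $M_i=M$.

Give each of the $duq$ grid bags probability $p/(du)$, and give the extra bag probability $1-qp$. Label all bags $y$, which is the MIL rule for a constant instance labeling.

Each hypothesis errs on exactly one bag in every row and has margin $\gamma$ on all other bags, so its error is $p$. Choose the least frequently sampled bag in each row. Lemma 13 with $\nu=mp/(du)$ gives

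$$\mathbb E\max_h\big[\mathrm{err}^y(h)-\widehat{\mathrm{err}}^y_\gamma(h)\big]\ge c\min\Big\{p,\sqrt{\frac{p\,d\,u\ln q}m}\Big\}.$$

It remains to construct grids for which $u\ln q$ is at least a constant times $L$.

**Case (a).** We use two grids, both without stars.

The first has $u=1$, $q=\lfloor1/p\rfloor$ and one-point sets, so its values are forced. No concept takes the value $1-y$ twice, and so no pair of points is shattered.

The second, for $K\ge2$, resembles the VC lower bound of Sabato & Tishby (2012). Take $u=\lfloor\log_2K\rfloor$, $q=2$ and $X_{j,v}=\{(j,v,a):a\in[2]^u\}$. Put $g_z(j,v,a)=1$ if $a=z$ and the required value of $g_z^\vee(X_{j,v})$ is $1$. Otherwise put $g_z(j,v,a)=0$. Each point receives the value $1$ from at most one concept, so again no pair is shattered.

The better of these two grids has $u\ln q\ge c\,L_0(K,p)$.

**Case (b).** Here we need many rows and long rows at the same time. The construction adapts the pairwise hashing idea behind the unambiguous DNFs of Pabbaraju (2026).

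**Lemma 14** *If $2\le q\le2^u$ and $K\ge2^{14u}$, then there is a $(u,q)$-grid for the label $1$.*

*Proof.* For $k\in[u]$ and $v\in[q]$, draw independent uniform infinite binary strings $\zeta_k(v)$. For $v\ne v'$, let $\iota_k(v,v')$ be the first position at which $\zeta_k(v)$ and $\zeta_k(v')$ differ. For a fixed pair, these positions are independent over $k$, and $\mathbb E(3/2)^{\iota_k}=3$. Hence

$$\Pr\Big[\sum_k\iota_k(v,v')>7u\Big]\le\big(3\,(2/3)^7\big)^u<4^{-u}.$$

There are fewer than $4^u$ pairs, so we may fix strings with $\sum_k\iota_k(v,v')\le7u$ for all $v\ne v'$.

Let $W$ be the set of lists of $u$ nonempty binary strings of total length at most $7u$. Then $|W|\le\sum_{s=1}^{7u}2^s2^{s-1}\le2^{14u}$. When $z_j\ne v$, define $a_{j,v}(z)\in W$ by the rule

$$k\text{-th entry of }a_{j,v}(z)\ =\ \text{the first }\iota_k(v,z_j)\text{ bits of }\zeta_j(z_k).$$

Put $X_{j,v}=\{(j,v,a):a\in W\}$ and

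$$g_z(j,v,a)=\begin{cases}0&\text{if }z_j=v,\\1&\text{if }z_j\ne v\text{ and }a=a_{j,v}(z),\\\star&\text{otherwise.}\end{cases}$$

The values $g_z^\vee(X_{j,v})$ are as required. We check that no two points $(j,v,a)$ and $(k,v',a')$ are shattered.

Let $j=k$. If $v=v'$, the pattern $(0,1)$ is impossible. If $v\ne v'$, the pattern $(0,0)$ is impossible.

Let $j\ne k$, and suppose that $g_z$ realizes $(1,1)$. Put $t=\iota_k(v,z_j)$ and $t'=\iota_j(v',z_k)$. By symmetry we may assume that $t\ge t'$. The $k$-th entry of $a$ consists of the first $t$ bits of $\zeta_j(z_k)$. So if $g_{z'}(j,v,a)=1$, then $\zeta_j(z'_k)$ begins with the same $t$ bits. But $\zeta_j(v')$ differs from $\zeta_j(z_k)$ at position $t'\le t$. Hence $z'_k\ne v'$, and $g_{z'}(k,v',a')\ne0$. The pattern $(1,0)$ is therefore not realized. ∎

If $K\ge2^{14}$, apply Lemma 14 with $u=\lfloor(\log_2K)/14\rfloor$ and $q=\min\{2^u,\lfloor1/p\rfloor\}$. Then

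$$u\ln q\ge c\ln(eK)\,\ln\big(e\min\{K,1/p\}\big)=cL .$$

If $K<2^{14}$, then $L$ is bounded by an absolute constant, and the first grid of case (a) suffices. This proves Theorem 4. ∎

### A.4. Proof of Theorem 5

**(a)** Replace each bag by a smallest $\epsilon$-cover $A$, and define $f_h^y$ as in A.2, now on finite sets of any size. Let $F^{y,j}$ consist of these functions, set to $0$ unless $2^j\le\ln(e|A|)<2^{j+1}$. By Lemma 9, $\mathrm{VC}(F^{y,j})\le408\,d\,2^{j+1}$.

Let $\Delta^{y,j}$ be the variable of Lemma 11 for $F^{y,j}$. By (4),

$$\sup_h\big[\mathrm{err}(h)-\widehat{\mathrm{err}}_\gamma(h)\big]\le\sum_{y,j}\Delta^{y,j}.$$

Lemma 11 with $\pi=\pi_j(\epsilon)$ bounds the expectation of the right side by $C\Psi_m(\epsilon)$. Changing one labeled bag changes the left side by at most $1/m$, so the bounded differences inequality completes the proof.

**(b)** Write $\pi_j=\pi_j(9\epsilon)$. A bag $M$ in shell $j$ has $\mathcal N(M,9\epsilon)\ge2^{2^j-1}$. Let $I_0=\{1\}$, and let $I_j=\{2^{j-1}+1,\dots,2^j\}$ for $j\ge1$.

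For each bag $M$ of the support lying in shell $j$, and each $(l,i,v)\in[d]\times I_j\times\{0,1\}$, let $X_{M,l,i,v}$ be a separate copy of

$$\{a\in\{0,1\}^{2^j}:a_i=v\}.$$

This set has $2^{2^j-1}$ elements. A concept is indexed by a tuple $z=(z^1,\dots,z^d)$ of infinite binary strings. For $a\in X_{M,l,i,v}$, put $g_z(a)=1$ if $a$ is a prefix of $z^l$, and $g_z(a)=0$ otherwise. Then $g_z^\vee(X_{M,l,i,v})=\mathbf 1\{z_i^l=v\}$.

For two points with the same $l$, the sets of concepts that equal $1$ on them are nested or disjoint. No such pair is shattered, so the VC-dimension is at most $d$. Apply Lemma 12 with $y=0$, placing $X_{M,l,i,v}$ on a translate of $M$.

To generate a bag, draw $M$ from the given distribution, draw $(l,i,v)$ uniformly, and return the corresponding translate with label $0$. Shell $j$ has $u_j=d|I_j|\ge d\,2^{j-1}$ rows $(l,i)$. In each row, either value of $v$ has probability $\pi_j/(2u_j)$. A hypothesis errs on exactly one of the two values and has margin $\gamma$ on the other, and this choice is free in every row. Choosing the rarer value and applying Lemma 13 with $q=2$, we find that the expected supremum is at least

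$$c\sum_j\min\Big\{\frac{\pi_j}2,\sqrt{\frac{u_j\pi_j}{2m}}\Big\}\ge\frac c2\,\Psi_m(9\epsilon).\qquad∎$$

### A.5. Proof of Theorem 6

Let $Q\subset b$ be the set of queried points. Scanning them in order, select a maximal $A\subset Q$ with pairwise distances greater than $\epsilon/2$. The balls of radius $\epsilon/4$ around the points of $A$ are disjoint, so $|A|\le K:=\min\{\rho,1/\beta\}$. The labeled sets $(A_i,y_i)$ are i.i.d., and we use the classes $F^0,F^1$ of A.2 with this $K$.

Since $A$ is an $\epsilon/2$-cover of $Q$, the second implication in (4), applied to the bag $Q$, gives

$$\sum_y\tfrac1m\#\{i:f_h^y(A_i,y_i)\ne0\}\le\widehat{\mathrm{err}}_{\gamma,\rho}(h).$$

Now fix $h$ and a labeled bag $(b,y)$ on which $h$ has margin at most $0$. If $y=1$, then $h\le\frac12$ on $A$, so $f_h^1(A,1)=1$. If $y=0$, fix $x\in b$ with $h(x)\ge\frac12$. With probability at least $1-e^{-\beta\rho}$, the set $Q$ meets $B(x,\epsilon/4)$. In that event $A$ meets $B(x,\epsilon)$, so $f_h^0(A,0)=1$. Therefore

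$$\sum_y\Pr[f_h^y=1]\ge(1-e^{-\beta\rho})\,\mathrm{err}(h).$$

Each $F^y$ has VC-dimension at most $408\,d\ln(eK)$. Apply Lemma 11 and Markov's inequality to each, with failure probability $\delta/2$. Together with the last two displays, this gives the bound. The value of $\beta$ for uniform queries follows from Lemma 2 with $r=\tau_0/2$. ∎
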